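\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\PX}{\cP_{\cX}}
\newcommand{\bmu}{\overline{\mu}}
\newcommand{\bma}{\overline{m}_a}

\title{Moment Multicalibration without Alternation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{JLPRV} that a mean predictor and predictors of the central moments of orders $2,\dots,k$ can be jointly multicalibrated. The original proof alternates between two descent procedures, because its moment labels change whenever the mean predictor does. We run the ordinary mean multicalibration update on $k$ labels that never change, the powers of $2y-1$, and read off the central moments from the binomial theorem. With these labels the binomial weights sum to one, so the conversion does not amplify errors. We obtain the original calibration guarantees with the same constants, and the number of updates falls from $O(k/(\alpha^2\beta^2))$ to $O(1/\alpha^2+k/\beta^2)$, where $\alpha$ and $\beta$ are the mean and moment tolerances. Finite sample and oracle efficient versions follow from the same two lemmas.
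\end{abstract}

\section{Introduction}

A prediction is more useful when it comes with a trustworthy measure of its uncertainty. Suppose that a model reports the mean and variance of a patient's recovery time. We would like both numbers to be right on the population of patients who receive the same report, and to remain right when we restrict attention to the elderly, to smokers, or to any other group in a large collection $\cG$. For means, this requirement is the \emph{multicalibration} of \citet{HKRR}. For means together with higher central moments, it is the \emph{mean-conditioned moment multicalibration} of \citet{JLPRV}.

The main theorem of \citet[Theorem 3.3]{JLPRV} is that this requirement can be met for every distribution over features $x\in\cX$ and labels $y\in[0,1]$, and every $\cG$. In the terminology recalled in Section~\ref{sec:prelims}, they construct deterministic predictors $\bmu$ and $\{\bma\}_{a=2}^k$ such that $\bmu$ is $\alpha$-mean multicalibrated and each pair $(\bmu,\bma)$ is $(\alpha,\beta+a\alpha,\frac am)$-mean-conditioned moment multicalibrated, where $m$ is the number of buckets. Their construction updates the mean predictor at most $1/\alpha^2-1$ times, and in total makes at most
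\[
Q=\left(\frac1{\alpha^2}-1\right)\left(1+(k-1)\left(\frac1{\beta^2}-1\right)\right)
\]
updates. Our contribution is a simpler construction and proof that deliver all of these guarantees.

\subsection{Overview of the Approach and Results}

\subsubsection{Why the Original Proof Alternates}
\citet{JLPRV} train $\bma$ on the ``pseudo-moment'' label $(y-\bmu(x))^a$, which depends on $\bmu$. In turn, $\bmu$ must be accurate on sets that depend on $\bma$. They break this circle with nested loops: after each update to $\bmu$, every moment predictor is retrained on its new label, and its convergence analysis starts afresh. This is why $Q$ is a product.

Only one half of the circle is a real obstacle. The usual squared error argument for mean multicalibration allows the \emph{sets} to change arbitrarily from one step to the next. It only needs the \emph{labels} to stay put.

\subsubsection{Fixed Labels and the Binomial Theorem}
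The obvious fixed labels are $y,y^2,\dots,y^k$, since $(y-v)^a$ is a polynomial in $y$ for every center $v$. But the absolute values of its coefficients sum to $(1+v)^a$, so a term-by-term conversion can multiply the error by $2^a$. This loss disappears if we measure $y$ from the midpoint of its range. With $z=2y-1$ and $w=2v-1$, both in $[-1,1]$,
\begin{equation}\label{eq:binomial}
(y-v)^a=\left(\frac{z-w}{2}\right)^a=\sum_{r=0}^a \pi_{a,r}\,z^r(-w)^{a-r},
\qquad\text{where }\ \pi_{a,r}=2^{-a}\binom ar .
\end{equation}
The weights $\pi_{a,r}$ form a probability distribution with mean $a/2$. So we learn predictors $f_r$ of the labels $z^r$, and we predict the $a$th central moment by substituting $f_r(x)$ for $z^r$ and $f_1(x)$ for $w$.

The proof then has two steps. Each update to $f_r$ lowers its squared error (Lemma~\ref{lem:progress}), and biases in the $f_r$ are averaged by \eqref{eq:binomial} (Lemma~\ref{lem:convert}). There is no inner loop, no retraining, no moving label and no regret bound, and violations can be repaired in any order. The numbers of updates for the different predictors therefore add instead of multiplying (Theorem~\ref{thm:main}). In exchange, we check $k$ biases on each audited set. Section~\ref{sec:finite} carries the argument over to finite samples and to learning oracles.

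\subsection{Additional Related Work}
The update rule and its squared error analysis come from \citet{HKRR}. From \citet{JLPRV} we take the definitions, the use of a Lipschitz bound on powers to move the center of a moment, and the design of the sample-based and oracle-based auditors.

The closest alternative proof is that of \citet{HJZ}, who derive deterministic moment multicalibration from a general theory of no-regret and best-response dynamics. For $\alpha=\beta=\epsilon$ their bound is $O(k/\epsilon^4)$ calls to an auditor, matching the original; ours is $O(k/\epsilon^2)$. \citet{NR23} generalize joint multicalibration to conditionally elicitable pairs of properties. \citet{GJNPR} treat moments in the online setting, and \citet{LBPK} obtain nearly tight sample complexity bounds for multilevel properties under a different error measure. These last two papers use minimax arguments and produce randomized predictors. \citet{NR26} use a rounding procedure to obtain deterministic mean predictors with the sample complexity of randomized ones. We do not aim for optimal sample complexity. We also rely on central moments being expectations of polynomials, so our argument does not cover general conditionally elicitable properties, such as absolute central moments of odd order.

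The idea of predicting raw moments is not new. \citet{DKRRY} study multicalibration for statistics that are linear over mixtures, which include raw moments, and relate it to the work of \citet{JLPRV}. \citet{GORSS} use raw moments as sufficient statistics for the losses $(y-v)^a$. They calibrate on the whole vector of statistics, at a cost exponential in its length. \citet{AGGPW} convert raw to central moment estimates in the setting of higher-order calibration. Asking a vector predictor to be unbiased only on the few prediction-dependent events that matter is an idea found in \citet{ZKSME} and \citet{NRRX}. What we add is the observation that, after centering as in \eqref{eq:binomial}, these ideas give the theorem of \citet{JLPRV} directly and with no loss in its parameters.

\section{Preliminaries}\label{sec:prelims}

Let $\cP$ be a distribution on $\cX\times[0,1]$ with marginal $\PX$, and let $\cG$ be a collection of measurable subsets of $\cX$. Expectations are over $(x,y)\sim\cP$, and $\chi_S$ is the indicator of $x\in S$. The true mean and central moments on a set $S\subseteq\cX$ are
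\[
\mu(S)=\E[y\mid x\in S],\qquad m_a(S)=\E[(y-\mu(S))^a\mid x\in S].
\]
For predictors $\bmu$ and $\bma$ we write $\bmu(S)=\E[\bmu(x)\mid x\in S]$ and $\bma(S)=\E[\bma(x)\mid x\in S]$. Statements involving these quantities refer only to sets of positive measure.

Fix integers $k\ge2$ and $m\ge1$, and tolerances $\alpha,\beta\in(0,\frac12]$.\footnote{Larger tolerances are degenerate, because $|m_a(S)|\le m_2(S)\le\frac14$. If $\alpha>\frac12$, the constants $\bmu\equiv\frac12$ and $\bma\equiv0$ meet every guarantee with no updates. If $\alpha\le\frac12<\beta$, take $\bma\equiv0$ and run Algorithm~\ref{alg:main} with $k=1$.} The predictor $\bmu$ takes values in $[0,1]$, as does $\bma$ for even $a$. For odd $a$, the range of $\bma$ is $[-1,1]$. We cover these ranges with the buckets $B_j=[\frac{j-1}m,\frac jm]$, using $1\le j\le m$ for $[0,1]$ and $-m<j\le m$ for $[-1,1]$. The \emph{mean cells} and \emph{$a$th moment cells} of a set $G$ are, respectively,
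\[
G(\bmu,i)=\{x\in G:\bmu(x)\in B_i\},\qquad
G(\bmu,\bma,i,j)=\{x\in G:\bmu(x)\in B_i,\ \bma(x)\in B_j\}.
\]

\begin{definition}[Multicalibration, \citealp{JLPRV}]
The predictor $\bmu$ is $\alpha$-mean multicalibrated with respect to $\cG$ if $|\bmu(S)-\mu(S)|\le\alpha/\PX(S)$ for each mean cell $S$ of each $G\in\cG$. The pair $(\bmu,\bma)$ is $(\alpha,\beta,\epsilon)$-mean-conditioned moment multicalibrated with respect to $\cG$ if, for each $a$th moment cell $S$ of each $G\in\cG$,
\[
|\bmu(S)-\mu(S)|\le\frac{\alpha}{\PX(S)}+\epsilon
\qquad\text{and}\qquad
|\bma(S)-m_a(S)|\le\frac{\beta}{\PX(S)}+\epsilon .
\]
\end{definition}

\begin{remark}
\citet{JLPRV} give every moment predictor the range $[0,1]$. For odd moments, negative values must be allowed if the theorem is to hold. If $\cX$ is a single point, $\cG=\{\cX\}$, and $y$ is Bernoulli with mean $3/4$, then $m_3(\cX)=-3/32$, which no nonnegative prediction approximates to within less than $3/32$. This is our only change to their definitions.
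\end{remark}

\section{Achieving Moment Multicalibration with Fixed Labels}\label{sec:main}

In this section we assume that expectations under $\cP$ can be computed exactly.

\subsection{Consistency for Raw Moments}
Let $z=2y-1$. We maintain functions $f_1,\dots,f_k:\cX\to[-1,1]$, all initially zero, and we set $f_0\equiv1$. The \emph{bias} of $f_r$ on a set $S$ is
\[
b_r(S)=\E\big[\chi_S\cdot(f_r(x)-z^r)\big].
\]
We will tolerate bias $\tau_1=4\alpha/3$ in $f_1$, and bias $\tau_r=\beta$ in $f_r$ for $r\ge2$. For a sign $\lambda\in\{-1,1\}$, the operation $\mathrm{Update}(r,S,\lambda)$ replaces $f_r$ by $f_r-\lambda\tau_r\chi_S$, clipped to $[-1,1]$. Call the update \emph{valid} if $\lambda b_r(S)\ge\tau_r$ just before it is made.

\begin{lemma}\label{lem:progress}
Any sequence of valid updates, on any sets, updates $f_r$ at most $1/\tau_r^2$ times. Its length is therefore at most
\[
N=\frac{9}{16\alpha^2}+\frac{k-1}{\beta^2}.
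\]
\end{lemma}
\begin{proof}
The squared error $\Phi_r=\E[(f_r(x)-z^r)^2]$ is nonnegative, is initially at most $1$, and is unaffected by updates to the other functions. Since $z^r\in[-1,1]$, clipping cannot increase it. So after a valid update to $f_r$ it is at most
\[
\E[(f_r(x)-\lambda\tau_r\chi_S-z^r)^2]=\Phi_r-2\tau_r\lambda b_r(S)+\tau_r^2\,\PX(S)\le\Phi_r-\tau_r^2. \qedhere
\]
\end{proof}

\subsection{From Raw Moments to Central Moments}
Following \eqref{eq:binomial}, we read off our predictors from $f=(f_1,\dots,f_k)$:
\begin{equation}\label{eq:readout}
\bmu=\frac{1+f_1}{2},\qquad
p_a=\sum_{r=0}^a\pi_{a,r}\,f_r\,(-f_1)^{a-r},\qquad
\bma=\begin{cases}\max(p_a,0)&a\text{ even},\\ p_a&a\text{ odd}.\end{cases}
\end{equation}
For example, $p_2=(f_2-f_1^2)/4$. The weights sum to one, so $|p_a|\le1$ and every predictor has the required range.

Let $U_a=\{x:\bma(x)=p_a(x)\}$. The collection $\cS(f)$ of \emph{audited sets} consists of
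\[
G(\bmu,i),\qquad G(\bmu,\bma,i,j),\qquad G(\bmu,\bma,i,j)\cap U_a,
\]
for all $G\in\cG$, all $2\le a\le k$, and all buckets $i,j$. Sets of the third kind serve only to handle the truncation of even moments at zero.

\begin{lemma}\label{lem:convert}
Suppose that $|b_r(R)|\le t_r$ for all $R\in\cS(f)$ and $1\le r\le k$. Then for each $a$th moment cell $S$ of a group in $\cG$, and each $v\in[0,1]$,
\[
\Big|\E\big[\chi_S\cdot(\bma(x)-(y-v)^a)\big]\Big|\ \le\ a\,\E\big[\chi_S\cdot|\bmu(x)-v|\big]+\sum_{r=1}^a\pi_{a,r}t_r .
\]
\end{lemma}
\begin{proof}
Write $\Delta$ for the right-hand side, and let $\ell=(y-v)^a$ and $w=2v-1$. Subtracting \eqref{eq:binomial} from the definition of $p_a$ gives
\[
p_a-\ell=\sum_{r=0}^a\pi_{a,r}\,f_r\,\big((-f_1)^{a-r}-(-w)^{a-r}\big)+\sum_{r=1}^a\pi_{a,r}\,(-w)^{a-r}\,(f_r-z^r).
\]
The map $u\mapsto u^d$ is $d$-Lipschitz on $[-1,1]$, so the first sum has absolute value at most
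\[
\sum_{r=0}^a\pi_{a,r}(a-r)\,|f_1-w|=\frac a2|f_1-w|=a|\bmu-v|.
\]
The second sum, multiplied by $\chi_R$, has expectation $\sum_{r=1}^a\pi_{a,r}(-w)^{a-r}b_r(R)$. As $|w|\le1$, it follows that $|\E[\chi_R\cdot(p_a-\ell)]|\le\Delta$ for every audited set $R\subseteq S$.

To pass from $p_a$ to $\bma$, note that pointwise
\[
\chi_S\cdot(p_a-\ell)\ \le\ \chi_S\cdot(\bma-\ell)\ \le\ \chi_{S\cap U_a}\cdot(p_a-\ell).
\]
Indeed, $p_a\le\bma$ everywhere, and if $x\notin U_a$ then $a$ is even and $\bma(x)=0\le\ell$. Both outer terms have expectation in $[-\Delta,\Delta]$, and hence so does the middle one.
\end{proof}

\subsection{Mean-Conditioned Moment Multicalibration}
The algorithm repairs biases on audited sets, in any order, until none is too large.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
Set $f_1=\dots=f_k=0$\;
\While{$|b_r(S)|>\tau_r$ for some $1\le r\le k$ and $S\in\cS(f)$}{
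  $\mathrm{Update}(r,S,\operatorname{sign}b_r(S))$\;
}
\Return the predictors $(\bmu,\{\bma\}_{a=2}^k)$ defined by \eqref{eq:readout}\;
\caption{FixedLabelDescent$(\alpha,\beta,\cG)$}
\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every distribution $\cP$ and every collection $\cG$, Algorithm~\ref{alg:main} satisfies the following.
\begin{enumerate}
\item \textbf{Number of updates}: It halts after at most $N\le Q$ updates, of which at most $\frac{9}{16\alpha^2}\le\frac1{\alpha^2}-1$ change $\bmu$.
\item \textbf{Mean multicalibration}: $\bmu$ is $\alpha$-mean multicalibrated with respect to $\cG$.
\item \textbf{Moment multicalibration}: For $2\le a\le k$, the pair $(\bmu,\bma)$ is $(\alpha,\beta+a\alpha,\frac am)$-mean-conditioned moment multicalibrated with respect to $\cG$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Number of updates}: Every update is valid, and only updates to $f_1$ change $\bmu$, so Lemma~\ref{lem:progress} gives both counts. Since $\alpha,\beta\le\frac12$, we have $\frac9{16\alpha^2}\le\frac1{\alpha^2}-1$ and $\frac1{\beta^2}\le(\frac1{\alpha^2}-1)(\frac1{\beta^2}-1)$. Thus $N\le Q$.

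\medskip\noindent
\textbf{Mean multicalibration}: At termination every audited set $S$, and in particular every mean cell and every moment cell, satisfies
\begin{equation}\label{eq:mean}
\PX(S)\,|\bmu(S)-\mu(S)|=\frac{|b_1(S)|}2\le\frac{2\alpha}3 .
\end{equation}

\noindent
\textbf{Moment multicalibration}: Let $S$ be an $a$th moment cell. The condition on means is \eqref{eq:mean}. The values of $\bmu$ on $S$ lie in one bucket, so they are within $1/m$ of $\bmu(S)$, and \eqref{eq:mean} gives $\E[\chi_S\cdot|\bmu(x)-\mu(S)|]\le\PX(S)/m+2\alpha/3$. Apply Lemma~\ref{lem:convert} with $t_r=\tau_r$ and $v=\mu(S)$. Since $\pi_{a,1}=a2^{-a}\le a/4$,
\[
\PX(S)\,|\bma(S)-m_a(S)|\le a\left(\frac{\PX(S)}m+\frac{2\alpha}3\right)+\frac a4\cdot\frac{4\alpha}3+\beta
=\beta+a\alpha+\frac am\,\PX(S). \qedhere
\]
\end{proof}

\begin{remark}
The marginal prediction intervals of \citet[Theorem 5.1]{JLPRV} depend only on the calibration guarantee for an even moment. They are therefore available for these predictors as well.
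\end{remark}

\section{Implementation from Samples and Running Time}\label{sec:finite}

Theorem~\ref{thm:main} is now proved, and it remains to implement the algorithm without knowing $\cP$. The distribution enters only through the biases $b_r(S)$, each of which is the expectation of a bounded random variable. The proofs for this section are in Appendix~\ref{app:finite}.

\subsection{Sample Complexity via Enumeration of the Groups}
Let $\cG$ be finite, and fix a slack $\xi>0$. In each round, the \emph{finite sample algorithm} draws $n$ fresh examples and computes the empirical average $\hat b_r(S)$ of $\chi_S\cdot(f_r(x)-z^r)$ for all $1\le r\le k$ and $S\in\cS(f)$. If some pair has $|\hat b_r(S)|>\tau_r+\xi$, it performs $\mathrm{Update}(r,S,\operatorname{sign}\hat b_r(S))$ for one such pair. Otherwise it returns the predictors \eqref{eq:readout}.

\begin{theorem}\label{thm:finite}
Let $\delta\in(0,1)$ and $n\ge\frac8{\xi^2}\ln\frac{4k^2m^2|\cG|(N+1)}{\delta}$. With probability at least $1-\delta$, the finite sample algorithm makes at most $N$ updates, and its output satisfies items 2 and 3 of Theorem~\ref{thm:main} with $\alpha'=\alpha+2\xi$ and $\beta'=\beta+2\xi$ in place of $\alpha$ and $\beta$.
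\end{theorem}

Given targets $\alpha',\beta'\in(0,\frac12]$, let $\gamma=\min(\alpha',\beta')$. Taking $\xi=\gamma/4$, $\alpha=\alpha'-2\xi$ and $\beta=\beta'-2\xi$ yields the following.

\begin{corollary}
With probability at least $1-\delta$, items 2 and 3 of Theorem~\ref{thm:main} can be achieved with parameters $\alpha',\beta'$ from a total of
\[
O\left(\left(\frac1{(\alpha')^2}+\frac k{(\beta')^2}\right)\frac1{\gamma^2}\log\frac{km|\cG|}{\gamma\delta}\right)
\]
examples.
\end{corollary}

For comparison, the sample complexity corollary of \citet[Section 4.1]{JLPRV} allows $\Omega(k/(\alpha'\beta')^2)$ rounds and uses $\Omega(\gamma^{-6}\log\frac{km|\cG|}{\gamma\delta})$ examples in each.

The predictors are stored as the list of updates, and are evaluated at $x$ by replaying that list. Whether an update applies to $x$ depends only on $\chi_G(x)$ and on the value of $f(x)$ just before the update. So replaying it costs one group membership test and $O(k)$ arithmetic operations. An example lies in $O(k)$ audited sets per group, and sets containing no example can be skipped. Apart from evaluating the predictors, a round therefore takes $O(k^2|\cG|n)$ operations. The corresponding bound of \citet{JLPRV} is $O(m^2|\cG|n)$, and one may assume $k\le m$, because $\bma\equiv0$ meets the guarantee when $a\ge m$.

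\subsection{An Oracle Efficient Version}
\begin{definition}
A $(\rho,p)$-agnostic learning oracle for a class $\cH$ of subsets of $\cX$ receives $n$ independent examples $(x,\ell)$ from any distribution with $\ell\in[-1,1]$. It returns a set $V\subseteq\cX$ which, with probability at least $1-p(n)$, satisfies $\E[\chi_V\cdot\ell]\ge\sup_{H\in\cH}\E[\chi_H\cdot\ell]-\rho$.
\end{definition}

Let $\cR(f)$ be the collection of audited sets for the single group $\cX$, so that
\[
\cS(f)=\{G\cap R:G\in\cG,\ R\in\cR(f)\}.
\]
In each round, the \emph{oracle algorithm} draws $n$ fresh examples. For each $R\in\cR(f)$, $1\le r\le k$ and $\lambda\in\{-1,1\}$, it calls the oracle with the labels $\frac\lambda2\chi_R\cdot(f_r(x)-z^r)$, receives a set $V$, and records the pair $(r,V\cap R)$. It then carries out one round of the finite sample algorithm on a second fresh sample, examining only the recorded pairs.

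\begin{theorem}\label{thm:oracle}
Let $\cG\subseteq\cH$, $\delta\in(0,1)$, $K=4k^2m^2(N+1)$ and $n\ge\frac8{\xi^2}\ln\frac{2K}\delta$. With probability at least $1-\delta-Kp(n)$, the oracle algorithm makes at most $N$ updates and $K$ oracle calls, and its output satisfies items 2 and 3 of Theorem~\ref{thm:main} with $\alpha'+\rho$ and $\beta'+\rho$ in place of $\alpha$ and $\beta$. Here $\alpha'$ and $\beta'$ are as in Theorem~\ref{thm:finite}.
\end{theorem}

\appendix
\section{Details and Proofs from Section~\ref{sec:finite}}\label{app:finite}

We use the inequality of \citet{Hoeffding}: the average of $n$ independent copies of a random variable with values in $[-2,2]$ differs from its mean by more than $\xi$ with probability at most $2e^{-n\xi^2/8}$.

We also need to count the audited sets. An even $a$ contributes to $\cR(f)$ its $m^2$ cells and their intersections with $U_a$. An odd $a$ contributes $2m^2$ cells and nothing more, since $U_a=\cX$. Hence $|\cR(f)|\le m+2(k-1)m^2\le2km^2$.

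\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Each round estimates at most $2k^2m^2|\cG|$ biases, all of which are determined before that round's sample is drawn. Apply Hoeffding's inequality conditionally on the past, and take a union bound. With probability at least $1-\delta$, every estimate made in the first $\lfloor N\rfloor+1$ rounds is within $\xi$ of the true bias.

On this event all updates in those rounds are valid. By Lemma~\ref{lem:progress} there are at most $N$ of them, so the algorithm halts in one of those rounds. At that point every audited set has $|b_r(S)|\le\tau_r+2\xi$, which is at most $4\alpha'/3$ for $r=1$ and equals $\beta'$ for $r\ge2$. This is the halting condition of Algorithm~\ref{alg:main} with parameters $\alpha',\beta'$, and the proofs of items 2 and 3 of Theorem~\ref{thm:main} use nothing else.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
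The first $\lfloor N\rfloor+1$ rounds involve at most $K$ oracle calls and at most $K$ estimates. With probability at least $1-\delta-Kp(n)$, all of these calls succeed and all of these estimates are accurate to within $\xi$. As above, the algorithm then halts after at most $N$ updates. In the last round, let $V$ be the set returned for $(R,r,\lambda)$. For every $G\in\cG$,
\[
\lambda b_r(G\cap R)\le\lambda b_r(V\cap R)+2\rho\le\tau_r+2\xi+2\rho .
\]
This holds for both signs, so Lemma~\ref{lem:convert} applies with $t_1=4\alpha'/3+2\rho$ and $t_r=\beta'+2\rho$ for $r\ge2$. For an audited set $S$, let $d=|\bmu(S)-\mu(S)|$. Then $\PX(S)\,d\le t_1/2=2\alpha'/3+\rho$, which proves the conditions on means.

Now let $S$ be an $a$th moment cell. To obtain the stated coefficient of $\rho$ we center at $v=\bmu(S)$, and use the bound
\begin{equation}\label{eq:recenter}
\big|\E[(y-v)^a\mid x\in S]-m_a(S)\big|\le(a-1)\,d .
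\end{equation}
For $a=2$ the left side equals $d^2\le d$. For $a\ge3$, write
\[
(y-v)^a-(y-\mu(S))^a=(\mu(S)-v)\sum_{s=0}^{a-1}(y-\mu(S))^s(y-v)^{a-1-s}.
\]
The term $s=0$ has absolute value at most $1$. Each other term has absolute value at most $|y-\mu(S)|$, whose conditional expectation is at most $\sqrt{m_2(S)}\le\frac12$. Since $1+\frac{a-1}2\le a-1$, this proves \eqref{eq:recenter}.

Finally, $|\bmu(x)-v|\le1/m$ on $S$. Combining Lemma~\ref{lem:convert} with \eqref{eq:recenter} and $\pi_{a,1}\le a/4$,
\begin{align*}
\PX(S)\,|\bma(S)-m_a(S)|
&\le\frac am\,\PX(S)+\left(\frac{a\alpha'}3+\beta'+2\rho\right)+(a-1)\left(\frac{2\alpha'}3+\rho\right)\\
&\le\frac am\,\PX(S)+(\beta'+\rho)+a(\alpha'+\rho). \qedhere
\end{align*}
\end{proof}

\end{document}
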